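# Fair Submodular Maximization over a Matroid in One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

We study monotone submodular maximization in a data stream, subject to a matroid of rank $k$ and to lower and upper bounds on $C$ disjoint groups. El Halabi, Fusco, Norouzi-Fard, Tardos and Tarnawski gave a two-pass $1/11.656$-approximation with $O(kC)$ memory that satisfies the lower bounds up to a factor of 2. With the same memory and fairness guarantee, we obtain a ratio arbitrarily close to $1/9$ in one pass and to $1/6$ in two passes.

We also find the asymptotically optimal trade-off between fairness and value in one pass. If the lower bounds are scaled by $1-\varepsilon$, our algorithm has ratio $(1-o(1))\varepsilon$ as $\varepsilon\to0$, and any constant ratio above $\varepsilon$ requires $2^{\Omega(k)}$ memory. With exact fairness, every constant ratio requires $2^{\Omega(k)}$ memory, even for two groups.

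## 1 Introduction

An algorithm that selects a shortlist, a summary or a set of recommendations by utility alone may leave out entire groups of the population. A common safeguard is to prescribe how many items should come from each group. The ground set $V$ is divided into color classes $V_1,\dots,V_C$, and a set $S$ is called *fair* if $\ell_c\le|S\cap V_c|\le u_c$ for every color $c$.

We consider this requirement when the utility is monotone submodular, the solution must be independent in a matroid of rank $k$, and the items arrive in a stream. This is the fair matroid monotone submodular maximization problem (FMMSM), introduced by El Halabi et al. (2023).

That paper gives two algorithms for general objectives. One is exactly fair and has ratio close to $1/2$ in one pass, but its memory is exponential in $k$. The other, their main result (Theorem 1.3 there), runs in polynomial time with $O(kC)$ memory. It makes two passes, relaxes each lower bound to $\lfloor\ell_c/2\rfloor$, and has ratio $1/11.656$. These results leave open whether the second pass is needed, and how much fairness must be given up to avoid exponential memory.

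### 1.1 Our contribution

Our first result is that one pass already gives a better ratio, and that two passes nearly double it.

**Theorem 1.1.** *For every constant $\delta>0$, there are polynomial-time streaming algorithms for FMMSM that use $O(kC)$ memory, always output an independent set $S$ with $\lfloor\ell_c/2\rfloor\le|S\cap V_c|\le u_c$ for all $c$, and guarantee*

1. *$\mathbb E[f(S)]\ge(1/9-\delta)\,\mathrm{OPT}$ in one pass;*
2. *$\mathbb E[f(S)]\ge(1/6-\delta)\,\mathrm{OPT}$ in two passes.*

*Deterministic variants achieve $\mathrm{OPT}/9.9$ and $\mathrm{OPT}/6.14$, respectively.*

The one-pass algorithm works for any amount of relaxation. Call $S$ *$\varepsilon$-feasible* if it is independent and $\lfloor(1-\varepsilon)\ell_c\rfloor\le|S\cap V_c|\le u_c$ for all $c$.

**Theorem 1.2.** *Let $\varepsilon,\delta\in(0,1]$, let $b\ge1$ be an integer, and put*
$$\mu=\min\{1,b\varepsilon\},\qquad \Gamma=\Big(\sqrt b+\sqrt{(b+1)/\mu}\Big)^2 .$$
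*There is a one-pass algorithm for FMMSM that uses $O(kC+k/\delta^2)$ memory, runs in time polynomial in the input size and $1/\delta$, and always outputs an $\varepsilon$-feasible set $S$, with $\mathbb E[f(S)]\ge(1/\Gamma-\delta)\,\mathrm{OPT}$. It is deterministic if $\mu=1$.*

When $b\varepsilon\le1$, we have $\Gamma=\varepsilon^{-1}(\sqrt{b\varepsilon}+\sqrt{1+1/b})^2$. Choosing $b=\lceil\varepsilon^{-1/3}\rceil$ and $\delta=\varepsilon^{4/3}$ therefore gives the ratio $(1-O(\varepsilon^{1/3}))\,\varepsilon$. This is optimal as $\varepsilon\to0$, including the leading constant.

**Theorem 1.3.** *Let $\varepsilon\in[0,1)$ and $\delta\in(0,1)$. A one-pass algorithm for FMMSM that, with probability at least $\delta$, outputs an $\varepsilon$-feasible set of value at least $(\varepsilon+\delta)\,\mathrm{OPT}$ needs $2^{\Omega(\delta^9k)}$ bits of memory for infinitely many $k$. This holds for partition matroids, and even if the output may violate the fairness upper bounds.*

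For exact fairness, two colors suffice. Thus the exponential memory of the exactly fair algorithm of El Halabi et al. (2023) cannot be avoided by settling for a smaller constant ratio.

**Theorem 1.4.** *Let $\delta\in(0,1)$. A one-pass algorithm for FMMSM that, with probability at least $\delta$, outputs a fair independent set of value at least $\delta\cdot\mathrm{OPT}$ needs $2^{\Omega(\delta^8k)}$ bits of memory for infinitely many $k$. This holds for partition matroids and $C=2$.*

We do not know whether the constants $1/9$ and $1/6$ are optimal, or whether two passes can beat the ratio $\varepsilon$.

### 1.2 Related work

Under a cardinality constraint, El Halabi et al. (2020) achieve exact fairness and a constant ratio in one pass with small memory. They use the fact that the sets extendable to a fair solution form a matroid. Section 4.1 gives a substitute for this fact under a general matroid.

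Later work on FMMSM has concentrated on the offline setting. El Halabi et al. (2024) note a $1/(4+\delta)$-approximation with lower bounds $\lfloor\ell_c/2\rfloor$, and treat non-monotone objectives. Mahabadi et al. (2025) combine a valuable set with a fair one to obtain ratio $\Omega(\varepsilon)$ with lower bounds $(1-\varepsilon)\ell_c$ in expectation. That notion of fairness is incomparable to ours, which is rounded down but holds on every run. Chekuri et al. (2026) obtain ratio $1/2-O(\varepsilon)$ with lower bounds $(1-\varepsilon)\ell_c$ for a constant number of colors. We know of no previous improvement of the streaming ratio $1/11.656$ for general matroids.

Without fairness, the optimal one-pass semi-streaming ratio for one matroid is $0.3178\ldots$ (Feldman et al., 2022; Hajiaghayi et al., 2026a). For two general matroids, the best ratio we know of is $1/5.828$ (Garg et al., 2021). Hajiaghayi et al. (2026b) improve it for matchings, to $1/3.916$ in simple graphs. Even if this ratio extended to general matroids, the two-pass reduction of El Halabi et al. (2023) would give only $1/7.832$.

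We borrow several techniques. Our prices are those of Garg et al. (2021), who build on Paz and Schwartzman (2017) and Levin and Wajc (2021). Our eviction rule is in the spirit of Ghaffari and Wajc (2019). Marginals with respect to a random sample appear in Feldman et al. (2022) and, together with prices, in Hajiaghayi et al. (2026b). Starting a pass from the previous solution follows Chakrabarti and Kale (2015) and Huang et al. (2020). Lemma 3.1 adapts the construction of Balcan and Harvey (2018). Revealing the useful elements only after they have passed is the usual approach to streaming hardness, as in Feldman et al. (2020).

## 2 Preliminaries

The objective $f:2^V\to\mathbb R_+$ is monotone and submodular, with $f(\emptyset)=0$. We write $f(e\mid A)=f(A\cup\{e\})-f(A)$. For $\mu\in(0,1]$, the random set $A(\mu)$ contains each element of $A$ independently with probability $\mu$. For a weight function $w$, we write $w(A)=\sum_{e\in A}w(e)$.

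**Matroids.** We identify a matroid with its family of independent sets. A set *spans* $e$ if adding $e$ does not increase its rank. We use three standard results, in which $r_i$ is the rank function of $\mathcal M_i$.

**Lemma 2.1** (Matroid union; Schrijver, 2003, Chapter 42). *The family $\{X_1\cup X_2: X_i\in\mathcal M_i\}$ is a matroid in which $Z$ has rank*
$$\min_{T\subseteq Z}\big(|Z\setminus T|+r_1(T)+r_2(T)\big).$$
*One can test membership, and find the decomposition, in polynomial time.*

**Lemma 2.2** (Matroid intersection; Schrijver, 2003, Chapter 41). *For weights $w\ge0$, a maximum-weight set $Y\in\mathcal M_1\cap\mathcal M_2$ can be found in polynomial time. Moreover:*

*(a) If $x\ge0$ and $x(Z)\le\min\{r_1(Z),r_2(Z)\}$ for all $Z$, then $w(Y)\ge\sum_e w(e)x(e)$.*

*(b) There are weights $z_1,z_2\ge0$ with $z_1+z_2\ge w$ and*
$$w(Y)=\sum_{i=1}^2\int_0^\infty r_i(\{e:z_i(e)>s\})\,ds.$$

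Part (b) is the weight-splitting form of LP duality. Its $i$-th integral is the maximum $z_i$-weight of a set in $\mathcal M_i$.

**Lemma 2.3** (Pipage rounding; Calinescu et al., 2011). *Suppose a matroid on $Y$ has rank function $r$ with $r(Z)\ge\mu|Z|$ for all $Z\subseteq Y$. Then a random independent set $X$ with $\mathbb E[f(X)]\ge\mathbb E[f(Y(\mu))]$ can be computed in polynomial time.*

**The FMMSM problem.** The input matroid is $\mathcal I$, and its rank $k$ is known. A set is *feasible* if it is fair and belongs to $\mathcal I$. We assume that a feasible set exists and let OPT be the largest value of one. The elements arrive in an arbitrary order that is fixed in advance.

Our algorithms query value and independence oracles only on elements they hold. Their memory is the number of stored elements, each of which carries $O(1)$ numbers. They use the following routine.

**Lemma 2.4** (El Halabi et al., 2023, Theorem 4.2 and its proof). *The deterministic one-pass algorithm* Fair-Reservoir *runs in polynomial time, uses $O(kC)$ memory, and returns a set $R\in\mathcal I$ with $|R\cap V_c|=\ell_c$ for all $c$.*

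## 3 One-Pass Impossibility Results

In this section, the objective, the matroid and the colors are defined on a fixed universe that the algorithm knows. The stream is an unknown subset of this universe, and the output must be a subset of the stream. The lower bounds therefore allow unlimited computation and oracle queries.

The stream first presents exponentially many candidate solutions. It then presents elements of value zero, which force every fair solution to follow the pattern of one candidate. Elements of other candidates can be assembled into this pattern, but together they are worth little.

### 3.1 The objective

Fix integers $t\ge2$ and $\nu,L\ge1$, and put $q=8t^4$ and $N=\nu L$. The members of $\Sigma=[\nu]\times[q]\times[L]$ are called *slots*. A word $x\in[q]^\nu$ defines a *pattern* of $N$ slots,
$$T_x=\{(i,x_i,j): i\in[\nu],\ j\in[L]\}.$$

By the Chernoff bound, a random word agrees with a given word in at least $2\nu/q$ positions with probability at most $e^{-\nu/(3q)}$. Choosing words greedily, we obtain a family $\mathcal T$ of patterns with
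$$|\mathcal T|\ge e^{\nu/(3q)},\qquad |T\cap T'|\le \frac{N}{4t^4}\quad\text{for distinct }T,T'\in\mathcal T. \tag{1}$$

**Lemma 3.1.** *For every $\mathcal B\subseteq\mathcal T$ there is a monotone submodular function $\rho_{\mathcal B}$ on $\Sigma$ such that $0\le\rho_{\mathcal B}(Z)\le|Z|$ for all $Z$, and*
$$\rho_{\mathcal B}(T)\le N/t^2\ \text{ for }T\in\mathcal B,\qquad \rho_{\mathcal B}(T)=N\ \text{ for }T\in\mathcal T\setminus\mathcal B.$$

*Proof.* Let $\beta=N/t^2$ and $\tau=2t^2$. By (1), distinct patterns share at most $\beta/(2\tau)$ slots. For $Z\subseteq\Sigma$ and $J\subseteq\mathcal B$, define
$$\psi(Z,J)=\Big|Z\cup\bigcup J\Big|-(N-\beta)|J|,\qquad
\rho_{\mathcal B}(Z)=\min\Big\{N,\ \min_{J\subseteq\mathcal B,\ |J|\le\tau}\psi(Z,J)\Big\}.$$
Write $\rho=\rho_{\mathcal B}$. This function is monotone, and $J=\emptyset$ shows that $\rho(Z)\le|Z|$.

If $|J|=j\le2\tau$, then
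$$\psi(Z,J)\ge jN-\binom j2\frac{\beta}{2\tau}-(N-\beta)j\ge \frac{j\beta}{2}. \tag{2}$$
Hence $\rho\ge0$. Since $\tau\beta/2=N$, it also follows that $\rho(Z)\le\psi(Z,J)$ whenever $|J|\le2\tau$.

To prove submodularity, take two sets $Z,Z'$. If one of them has value $N$, the submodular inequality follows from monotonicity and $\rho\le N$. Otherwise, let $J,J'$ attain the two inner minima. The function $\psi$ is jointly submodular in its arguments, because it is a coverage function minus a modular one. As $|J\cup J'|\le2\tau$,
$$\rho(Z)+\rho(Z')\ge\psi(Z\cup Z',J\cup J')+\psi(Z\cap Z',J\cap J')\ge\rho(Z\cup Z')+\rho(Z\cap Z').$$

If $T\in\mathcal B$, then $\rho(T)\le\psi(T,\{T\})=\beta$. If $T\in\mathcal T\setminus\mathcal B$ and $|J|=j\le\tau$, then (2) gives
$$\psi(T,J)\ge\psi(\emptyset,J)+N-\frac{j\beta}{2\tau}\ge N.\qquad\square$$

An *item* is a pair $(T,s)$ with $s\in T\in\mathcal T$. Let $O_T=\{(T,s):s\in T\}$. Let $\mathcal A$ contain each pattern independently with probability $1/t$. For a set $Z$ of items, define
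$$\sigma_{\mathcal A}(Z)=\{s:(T,s)\in Z\text{ for some }T\in\mathcal A\},\qquad
f_0(Z)=t\cdot\mathbb E\big[\rho_{\mathcal T\setminus\mathcal A}(\sigma_{\mathcal A}(Z))\big].$$
The map $\sigma_{\mathcal A}$ preserves unions and satisfies $\sigma_{\mathcal A}(Z\cap Z')\subseteq\sigma_{\mathcal A}(Z)\cap\sigma_{\mathcal A}(Z')$. Hence $f_0$ is monotone and submodular, with $f_0(\emptyset)=0$.

**Lemma 3.2.** *For every $T\in\mathcal T$, we have $f_0(O_T)=N$. If $Z$ consists of at most $N$ items, of which $a$ have a slot outside $T$, then*
$$f_0(Z)\le|Z\cap O_T|+a+2N/t.$$

*Proof.* For $O_T$, the quantity in the expectation is $N$ if $T\in\mathcal A$ and $0$ otherwise. This proves the first claim.

Every single item has value at most 1. By subadditivity, it suffices to show $f_0(Z')\le2N/t$, where $Z'$ consists of the items $(T',s)\in Z$ with $T'\ne T$ and $s\in T$.

If $T\notin\mathcal A$, the quantity in the expectation is at most $N/t^2$, because $\sigma_{\mathcal A}(Z')\subseteq T$. If $T\in\mathcal A$, it is at most the number of items of $Z'$ whose pattern is also in $\mathcal A$. Two distinct patterns both belong to $\mathcal A$ with probability $1/t^2$. Thus
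$$f_0(Z')\le t\big(N/t^2+|Z'|/t^2\big)\le2N/t.\qquad\square$$

### 3.2 The stream

Let $\kappa=2t^2$. The universe contains $2^\kappa$ copies of every item, distinguished by $\kappa$-bit labels, and some *dummy* elements. Let $f(X)$ be the $f_0$-value of the set of items that have a copy in $X$. This function is again monotone and submodular.

The first part of the stream contains exactly one copy of every item, with the items in a fixed order. The second part is a list of dummies determined by a pattern $T\in\mathcal T$.

**Lemma 3.3.** *Suppose that, for every choice of labels and of $T$, a one-pass algorithm outputs with probability at least $1/t$ a subset of the stream that contains copies of at least $N/t$ items of $O_T$. Then it uses $\Omega(N|\mathcal T|)$ bits of memory.*

*Proof.* Choose the labels and $T$ independently and uniformly. Fix the algorithm's random bits so that it still succeeds with probability at least $1/t$. Let $y_T$ be the vector of labels of $O_T$. Let $\Pi$ be the memory state after the first part, which does not depend on $T$.

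For each fixed $T$, the output is a function of $\Pi$. Let $K_T$ be the set of items of $O_T$ for which this output contains the copy that arrived and no other copy. The set $K_T$ takes at most $2^N$ values, and $(\Pi,K_T)$ determines the labels on $K_T$. In terms of entropy,
$$H(y_T\mid\Pi)\le N+\kappa\big(N-\mathbb E|K_T|\big).$$

The average of $\mathbb E|K_T|$ over $T$ is at least $N/t^2$. The vectors $y_T$ are independent and each has entropy $\kappa N$, so
$$H(\Pi)\ge\sum_{T\in\mathcal T} I(y_T;\Pi)\ge|\mathcal T|\Big(\frac{\kappa N}{t^2}-N\Big)=N|\mathcal T|.\qquad\square$$

It remains to choose the constraints and the dummies.

*Proof of Theorem 1.3.* Take $t=\lceil4/\delta\rceil$ and $L=t$. The colors are the pairs $(i,a)\in[\nu]\times[q]$, and all lower and upper bounds equal $L$. The matroid has a block of capacity $L$ for each $i\in[\nu]$. A copy of an item with slot $(i,a,j)$ has color $(i,a)$ and lies in block $i$. Each color also has $L$ dummies, each in a block of its own with capacity 1.

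For $T=T_x$, the second part of the stream consists of the dummies of all colors $(i,a)$ with $a\ne x_i$. The rank of the stream is $k=\nu qL$. These dummies and the copies of $O_T$ form a feasible set, so $\mathrm{OPT}\ge N$.

Consider an independent subset of the stream that satisfies the relaxed lower bounds. It contains copies of a set $Z$ of at most $N$ items. No dummy of color $(i,x_i)$ arrived, so at least $\lfloor(1-\varepsilon)L\rfloor$ of its elements in block $i$ have this color. At most $\varepsilon L+1$ of its elements in that block can therefore have a slot outside $T$. Lemma 3.2 gives
$$f_0(Z)\le|Z\cap O_T|+(\varepsilon+3/t)N.$$

A value of at least $(\varepsilon+\delta)\mathrm{OPT}$ thus forces $|Z\cap O_T|\ge N/t$. By Lemma 3.3 and (1), the memory is $\Omega(e^{k/(192t^9)})$. $\square$

*Proof of Theorem 1.4.* Take $t=\lceil3/\delta\rceil$ and $L=1$. Each slot defines a block of capacity 1, which contains one dummy and the copies of all items with that slot. The second part of the stream consists of the dummies of the slots outside $T$. The rank is $k=\nu q$.

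Copies of items have color 1, with $\ell_1=0$ and $u_1=k$. Dummies have color 2, with $\ell_2=u_2=k-N$. As before, $\mathrm{OPT}\ge N$.

A feasible set must contain every dummy that arrived. It therefore contains copies of at most $N$ items, all with slots in $T$. If its value is at least $\delta N\ge3N/t$, then by Lemma 3.2 at least $N/t$ of these items belong to $O_T$. By Lemma 3.3 and (1), the memory is $\Omega(e^{k/(192t^8)})$. $\square$

## 4 Streaming Algorithm

The first pass runs Fair-Reservoir alongside a filter that collects valuable elements and ignores the lower bounds. Once the feasible set $R$ is known, we encode the relaxed lower bounds by a matroid and round the filter's output into it. This rounding keeps only a $\mu$ fraction of the elements. The filter anticipates this by measuring marginals against a $\mu$-sample. The optional second pass runs the same filter directly on the new matroid.

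We discard on arrival every loop of $\mathcal I$ and every element whose color has $u_c=0$. Define the partition matroids
$$\mathcal U_b=\{X:|X\cap V_c|\le bu_c\text{ for all }c\}.$$
Let $O$ maximize $f$ over $\mathcal I\cap\mathcal U_1$. Then $f(O)\ge\mathrm{OPT}$, and $f(O)\ge f(\{e\})$ for every remaining element $e$.

### 4.1 The relaxed lower bounds as a matroid

Let $R$ be the set from Lemma 2.4. For a vector $d\in\mathbb Z_{\ge0}^C$, define
$$\mathcal I_d=\big\{X\subseteq V:\ \exists K\subseteq R\setminus X\text{ with }X\cup K\in\mathcal I\text{ and }|K\cap V_c|\ge\ell_c-d_c\text{ for all }c\big\}.$$
These are the sets for which we can make room by giving up at most $d_c$ elements of each color of $R$. Note that $\mathcal I_d\subseteq\mathcal I$, with equality when $d$ is the vector $\ell$ of lower bounds.

**Lemma 4.1.** *The family $\mathcal I_d$ is a matroid. Membership can be tested, and a witness $K$ found, in polynomial time. If $\lambda\in[0,1]$ and $d\ge\lambda d'$ coordinatewise, then the rank functions satisfy $\operatorname{rk}_d(Z)\ge\lambda\operatorname{rk}_{d'}(Z)$ for all $Z$.*

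*Proof.* Extend $\mathcal I$ by a parallel copy of each element of $R$. Let $\bar R$ be the set of copies, $\bar R_c$ those of color $c$, and $\bar r$ the extended rank function. Take the union of this matroid with the partition matroid that allows $d_c$ elements of each $\bar R_c$ and no element of $V$.

The set $X\cup\bar R$ is independent in the union exactly when $X\in\mathcal I_d$. The witness $K$ consists of the originals of the copies assigned to the first matroid. Since $\bar R$ is independent, $\mathcal I_d$ is the contraction of the union by $\bar R$. Lemma 2.1 now gives the algorithmic claims and the formula
$$\operatorname{rk}_d(Z)=\min_{T\subseteq Z\cup\bar R}\Big[\,|Z\setminus T|+\big(\bar r(T)-|T\cap\bar R|\big)+\sum_c\min\{d_c,|T\cap\bar R_c|\}\Big].$$
The first two terms are nonnegative and do not depend on $d$. The third is at least $\lambda$ times its value for $d'$. $\square$

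From now on, fix $d_c=\lceil\varepsilon\ell_c\rceil$.

**Lemma 4.2.** *Every $X\in\mathcal I_d\cap\mathcal U_1$ can be extended to an $\varepsilon$-feasible set in polynomial time.*

*Proof.* Find a witness $K$ and add its elements to $X$ one at a time, skipping those whose color has reached its upper bound. The result is a subset of $X\cup K$, so it is independent. Each color ends with at least $\min\{u_c,\ell_c-d_c\}=\lfloor(1-\varepsilon)\ell_c\rfloor$ elements. $\square$

### 4.2 Filtering the stream

The filter works with a loopless matroid $\mathcal M_1\subseteq\mathcal I$ and with $\mathcal M_2=\mathcal U_b$. Its objective is the monotone submodular function $\varphi(A)=\mathbb E[f(A(\mu))]$. For $e\notin A$, this function satisfies
$$\varphi(e\mid A)=\mu\,\mathbb E[f(e\mid A(\mu))]. \tag{3}$$

Each element receives a *weight* $w(e)$, two *prices* $\theta_1(e),\theta_2(e)$, and a *gain* $g(e)$. Its *heights* are $h_i(e)=\theta_i(e)+g(e)$. None of these numbers changes once assigned.

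> **Algorithm 1: Price-Filter**
>
> **Input:** $\mathcal M_1$, $b$, $\mu$, parameters $\gamma\in(0,1)$ and $\eta\in(0,1/2]$, and a set $X_0\in\mathcal M_1\cap\mathcal M_2$.
>
> 1. Order $X_0$ arbitrarily. For each $x\in X_0$, with set of predecessors $A_x$, put $\theta_1(x)=\theta_2(x)=0$ and $w(x)=g(x)=\varphi(x\mid A_x)$.
> 2. Set $A\gets X_0$ and $G\gets\varphi(X_0)$.
> 3. For each arriving element $e\notin X_0$:
>    - Let $w(e)\ge0$ be an estimate of $\varphi(e\mid A)$.
>    - For $i=1,2$, let $\theta_i(e)$ be the least $s\ge0$ such that $\{a\in A:h_i(a)>s\}$ does not span $e$ in $\mathcal M_i$.
>    - Let $g(e)=w(e)-\theta_1(e)-\theta_2(e)$.
>    - If $g(e)\ge\gamma w(e)$ and $g(e)>\eta G/k$, *accept* $e$: add it to $A$ and increase $G$ by $g(e)$.
>    - If $|A\setminus X_0|>\lceil k/\eta^2\rceil$, evict the oldest element of $A\setminus X_0$.
> 4. Return a maximum-weight set $Y\subseteq A$ in $\mathcal M_1\cap\mathcal M_2$.

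The filter stores $O(k/\eta^2)$ elements. Each price is either zero or a stored height, so it can be computed in polynomial time.

For the analysis, fix a run and regard the elements of $X_0$ as accepted first. Let $A^*$ be the set of all accepted elements. Let $A$ and $G$ denote their final values, so that $G=g(A^*)$. For $e\notin X_0$, let $A_e$ be the stored set when $e$ arrives. Then, for every $s\ge0$,
$$\theta_i(e)>s\iff\{a\in A_e:h_i(a)>s\}\text{ spans }e\text{ in }\mathcal M_i. \tag{4}$$
Denote the total estimation error by $\Delta=\sum_{e\in V}|w(e)-\varphi(e\mid A_e)|$.

We first show that the output recovers nearly all of the gain.

**Lemma 4.3.** $\varphi(Y)\ge(1-\eta)G-\Delta$.

*Proof.* Suppose that some element was evicted, and let $G'$ be the total gain just after the last such element was accepted. The evicted gains sum to at most $G'$. At least $k/\eta^2$ elements were accepted afterwards, and each multiplied the total gain by at least $1+\eta/k$. Bernoulli's inequality gives $G\ge G'/\eta$. Thus $g(A)\ge(1-\eta)G$, and this also holds if nothing was evicted.

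Next we show that $w(Y)\ge g(A)$. For $s\ge0$, let
$$J^i_s=\{e\in A:\theta_i(e)\le s<h_i(e)\}.$$
This set is independent in $\mathcal M_i$. Indeed, its part in $X_0$ is independent. For any other member $e$, the earlier members lie in $A_e$ and have height above $s$, so by (4) they do not span $e$.

Apply Lemma 2.2(b) on the ground set $A$ to obtain $z_1,z_2$. Writing $x^+=\max\{x,0\}$, we get
$$w(Y)\ge\sum_{i=1}^2\int_0^\infty\big|\{e\in J_s^i:z_i(e)>s\}\big|\,ds
=\sum_{e\in A}\sum_{i=1}^2\min\big\{g(e),(z_i(e)-\theta_i(e))^+\big\}.$$
For each $e$, the two numbers $z_i(e)-\theta_i(e)$ sum to at least $g(e)$. The inner sum is therefore at least $g(e)$, and $w(Y)\ge g(A)$.

Finally, the elements of $Y$ that precede $y\in Y$ all lie in $A_y$. By submodularity,
$$\varphi(Y)\ge\sum_{y\in Y}\varphi(y\mid A_y)\ge w(Y)-\Delta.\qquad\square$$

We now bound the optimum in terms of the gain.

**Lemma 4.4.** *Let $p\ge1$ satisfy $|Z|\le p\cdot r_1(Z)$ for all $Z\subseteq O$. Then*
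$$f(O)\le\varphi(X_0)+\frac{G-\varphi(X_0)}{\gamma}+\frac1\mu\Big(\frac{p+1/b}{1-\gamma}+\eta\Big)G+\frac{2\Delta}{\mu}.$$

*Proof.* Let $H^i_s=\{a\in A^*:h_i(a)>s\}$. By (4), every $a\in H^i_s$ with $\theta_i(a)>s$ is spanned by earlier members of $H^i_s$. By induction, $H^i_s$ is spanned by its members with $\theta_i(a)\le s$. Each $a\in A^*$ is such a member on an interval of length $g(a)$, so
$$\int_0^\infty r_i(H^i_s)\,ds\le G. \tag{5}$$

For $o\in O$, put $\pi(o)=h_1(o)$ if $o$ was accepted, and $\pi(o)=\theta_1(o)$ otherwise. If $\pi(o)>s$, then $H^1_s$ spans $o$. Hence at most $p\cdot r_1(H^1_s)$ elements of $O$ have $\pi(o)>s$. Integrating over $s$ and using (5) gives $\pi(O)\le pG$.

If $o$ has color $c$ and $\theta_2(o)>s$, then (4) and $o\notin A_o$ show that $H_s^2$ contains at least $bu_c$ elements of color $c$. This color then contributes $bu_c$ to $r_2(H^2_s)$, whereas $|O\cap V_c|\le u_c$. Hence at most $r_2(H_s^2)/b$ elements of $O$ have $\theta_2(o)>s$. By (5), $\theta_2(O)\le G/b$.

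An accepted $o$ has $w(o)=\pi(o)+\theta_2(o)$. A rejected $o$ failed one of the two tests, so
$$(1-\gamma)w(o)<\pi(o)+\theta_2(o)\qquad\text{or}\qquad w(o)\le\pi(o)+\theta_2(o)+\eta G/k.$$
Summing over the at most $k$ elements of $O$ gives
$$w(O)\le\Big(\frac{p+1/b}{1-\gamma}+\eta\Big)G. \tag{6}$$

For $a\in A^*$, the set $A_a$ consists of earlier elements of $A^*$. Submodularity and the first acceptance test give
$$\varphi(A^*)\le\sum_{a\in A^*}\varphi(a\mid A_a)\le w(A^*)+\Delta\le\varphi(X_0)+\frac{G-\varphi(X_0)}\gamma+\Delta. \tag{7}$$

Finally, keep the run fixed and take expectations over the sample $A^*(\mu)$. By monotonicity, submodularity, $A_o\subseteq A^*$ and (3),
$$f(O)\le\varphi(A^*)+\sum_{o\in O}\mathbb E[f(o\mid A^*(\mu))]
\le\varphi(A^*)+\frac1\mu\sum_{o\in O}\varphi(o\mid A_o)
\le\varphi(A^*)+\frac{w(O)+\Delta}{\mu}.$$
Substituting (6) and (7) completes the proof. $\square$

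### 4.3 First pass: finding a valuable, nearly fair set

Let $b,\mu,\Gamma$ be as in Theorem 1.2. The next lemma is applied after the stream ends, when $R$ is known.

**Lemma 4.5.** *Given $Y\in\mathcal I\cap\mathcal U_b$, one can compute in polynomial time a random set $X\subseteq Y$ with $X\in\mathcal I_d\cap\mathcal U_1$ and $\mathbb E[f(X)]\ge\varphi(Y)/b$. No randomness is needed if $\mu=1$.*

*Proof.* Since $bd\ge\mu\ell$ and $\mathcal I_\ell=\mathcal I$, Lemma 4.1 gives $\operatorname{rk}_{bd}(Z)\ge\mu|Z|$ for all $Z\subseteq Y$. Lemma 2.3 yields a set $X'\subseteq Y$ in $\mathcal I_{bd}$ with $\mathbb E[f(X')]\ge\varphi(Y)$. If $\mu=1$, we simply take $X'=Y$.

Order $X'$ arbitrarily, and let $v(x)$ be the marginal $f$-value of $x$ with respect to its predecessors. Let $X$ be a subset of $X'$ of maximum $v$-weight in $\mathcal I_d\cap\mathcal U_1$.

Every $Z\subseteq X'$ has rank at least $|Z|/b$ in both matroids. For $\mathcal I_d$ this follows from Lemma 4.1, and for $\mathcal U_1$ it follows from $X'\in\mathcal U_b$. Lemma 2.2(a), applied to the constant vector $1/b$ on $X'$, and submodularity give
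$$f(X)\ge v(X)\ge v(X')/b=f(X')/b.\qquad\square$$

Put $P=(1+1/b)/\mu$.

> **Algorithm 2: One-Pass-Fair**
>
> 1. During the same pass, run Fair-Reservoir to obtain $R$ and Price-Filter to obtain $Y$. The filter uses $\mathcal M_1=\mathcal I$, $X_0=\emptyset$, $\gamma=1/(1+\sqrt P)$ and $\eta=\delta/5$.
> 2. Round $Y$ to a set $X$ by Lemma 4.5.
> 3. Return the extension $S$ of $X$ given by Lemma 4.2.

*Proof of Theorem 1.2.* The output is always $\varepsilon$-feasible, and the memory is $O(kC+k/\delta^2)$.

We first specify the estimates. If $\mu=1$, the weights are computed exactly. Otherwise, for the $j$-th element $e$, we estimate (3) by averaging $\lceil j^4/\eta^2\rceil$ independent samples. Each sample lies in $[0,f(O)]$. Conditioned on the past, the expected absolute error is at most the standard deviation, which is at most $\eta f(O)/(2j^2)$. Thus $\mathbb E[\Delta]\le\eta f(O)$, and the running time is polynomial.

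Our choice of $\gamma$ gives
$$\frac1\gamma+\frac P{1-\gamma}=(1+\sqrt P)^2=\frac\Gamma b\ge\frac1\mu.$$
Apply Lemma 4.4 with $p=1$ and divide by $\Gamma$. Since $\mu\Gamma\ge b\ge1$, we obtain
$$\frac{f(O)}\Gamma\le(1+\eta)\frac Gb+2\Delta.$$
Together with Lemma 4.3 and $1-\eta\ge(1-2\eta)(1+\eta)$, this yields
$$\frac{\varphi(Y)}b\ge(1-2\eta)\Big(\frac{f(O)}\Gamma-2\Delta\Big)-\Delta\ge\Big(\frac1\Gamma-2\eta\Big)f(O)-3\Delta.$$
Taking expectations and applying Lemma 4.5,
$$\mathbb E[f(S)]\ge\mathbb E[f(X)]\ge(1/\Gamma-\delta)f(O). \tag{8}$$
The theorem follows because $f(O)\ge\mathrm{OPT}$ and $f$ is nonnegative. $\square$

### 4.4 Second pass: improving the solution

After the first pass, we can test membership in $\mathcal I_d$ using only the stored set $R$. Since $d\ge\varepsilon\ell$, Lemma 4.1 gives $\operatorname{rk}_d(Z)\ge\varepsilon|Z|$ for all $Z\in\mathcal I$. Thus $\mathcal I_d$ has no loops, and Lemma 4.4 applies to it with $p=1/\varepsilon$.

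The second pass runs Price-Filter with $\mathcal M_1=\mathcal I_d$, $b=\mu=1$ and exact weights. It starts from $X_0=X$, the set computed in Step 2 of Algorithm 2. We return the extension of its output given by Lemma 4.2.

**Lemma 4.6.** *In the second pass, the filter outputs a set $Y\in\mathcal I_d\cap\mathcal U_1$ with*
$$f(Y)\ge(1-\eta)\,\frac{f(O)+(1/\gamma-1)f(X)}{1/\gamma+(1+1/\varepsilon)/(1-\gamma)+\eta}.$$

*Proof.* Here $\varphi=f$ and $\Delta=0$. Lemma 4.4 with $p=1/\varepsilon$ says that $G$ is at least the displayed fraction. Lemma 4.3 gives $f(Y)\ge(1-\eta)G$. $\square$

*Proof of Theorem 1.1.* Let $\varepsilon=1/2$. With $b=1$, we have $\mu=1/2$ and $\Gamma=9$. With $b=2$, we have $\mu=1$ and $\Gamma=5+2\sqrt6<9.9$. Theorem 1.2 gives both one-pass claims, using a sufficiently small constant $\delta$ for the deterministic one.

In the second pass, take $\gamma=1/4$. Lemma 4.6 becomes
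$$f(Y)\ge\frac{1-\eta}{8+\eta}\big(f(O)+3f(X)\big).$$
We take expectations and substitute (8). Since
$$\frac{1+3/9}{8}=\frac16\qquad\text{and}\qquad\frac{1+3/9.9}{8}>\frac1{6.14},$$
both two-pass claims follow for a sufficiently small constant $\eta$. The second pass is deterministic and stores $O(k)$ elements. Its final output is $1/2$-feasible by Lemma 4.2. $\square$
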